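\documentclass[12pt]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Exact Lower Tail Exponents of Bernoulli Matrices]{On the Exact Lower Tail Exponents of Bernoulli Random Matrices with a Small Portion of Erased Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Phi$ be an $n\times m$ matrix of independent random signs, and let an adversary erase at most $\beta n$ entries of $\Phi x$. We ask for the largest $\theta$ such that, for all $m,n$ and every fixed unit vector $x$, the surviving energy is at least $\theta n$ with probability at least $1-e^{-\alpha n}$. For $\beta=0$ we give a complete answer. The worst vectors are asymptotically flat if $\alpha<\alpha_*=0.3130\ldots$, and consist of two equal spikes if $\alpha_*<\alpha<\ln2$. We then solve the problem for $\alpha\le A<\ln 2$ and $\beta\le\beta_0(A)$, where $\beta_0(A)>0$ is not explicit. In this range it suffices to consider two equal spikes together with a flat part, and if $A<\alpha_*$ the answer is exactly that for Gaussian matrices. The proofs rest on sharp Khinchine-type inequalities for the Laplace transform and the lower tail rate function of a squared Bernoulli sum. We deduce a robust Johnson--Lindenstrauss lemma and a strong restricted isometry property.
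\end{abstract}

\keywords{Bernoulli random matrices, erasures, strong restricted isometry property, Johnson--Lindenstrauss lemma, Khinchine's inequality.}
\maketitle

\section{Introduction}

\subsection{Background on Random Measurements}

The usual proofs of the Johnson--Lindenstrauss (JL) lemma \cite{JL} and of the restricted isometry property \cite{CT,BDDW} have two steps. One shows that a random matrix distorts a fixed vector with probability at most $e^{-\alpha n}$, where $n$ is the number of rows. One then takes a union bound over fewer than $e^{\alpha n}$ vectors. The number of measurements is therefore governed by the relation between the distortion and the exponent $\alpha$.

Throughout, $\Phi\in\mathbb{R}^{n\times m}$ is a \emph{Bernoulli random matrix}: its entries are independent and uniform on $\{-1,1\}$. For a Gaussian matrix all unit vectors behave alike. For $\Phi$ they do not, and one has to find the worst one. Achlioptas \cite{Ach} showed that the upper tail of $\|\Phi x\|_2^2$ obeys the Gaussian Chernoff bound. His comparison of moments does not apply to the lower tail, where the moments enter with alternating signs, and there he used a fourth moment estimate. Finer moment comparisons are given in \cite{ST}, and the difficulty with the lower tail is discussed in \cite{GP}.

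\subsection{Random Measurements with Erasures}

Suppose that only the rows in an unknown set $T\subseteq\{1,\dots,n\}$ survive, and write $\Phi_T$ for the corresponding submatrix.

\begin{defn}
The matrix $n^{-1/2}\Phi$ has the \emph{strong restricted isometry property} (SRIP) of order $s$ and level $[\theta,\omega,\beta]$ if $\theta\le\frac1n\|\Phi_Tx\|_2^2\le\omega$ for all $s$-sparse unit vectors $x$ and all $T$ with $|T^c|\le\beta n$.
\end{defn}

This notion comes from \cite{DLBB,VX}. Han and Xu \cite{HX} studied it for Gaussian matrices through the best level that one vector retains with probability $1-e^{-\alpha n}$, and they asked for extensions to other ensembles. Lu \cite{Lu} took up the Bernoulli case. The following quantity is the worst case over $x$ of the one denoted by $\tilde\theta_\beta(\alpha)$ in \cite{Lu}.

\begin{defn}
For $\beta\in[0,1)$ and $\alpha>0$, the \emph{optimal level} $\theta_\beta(\alpha)$ is the largest $\theta$ such that
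$$\PP\Big(\min_{|T^c|\le\beta n}\frac1n\|\Phi_Tx\|_2^2<\theta\Big)\le e^{-\alpha n}\qquad\text{for all }m,n\in\mathbb N,\ x\in\mathbb S^{m-1}.$$
We write $\theta^G_\beta(\alpha)$ for the same quantity for matrices with independent standard Gaussian entries.
\end{defn}

Lu obtained a positive lower bound on $\theta_\beta(\alpha)$ for $\beta$ below about $0.0376$ and small $\alpha$, and derived the SRIP and a robust JL lemma from it. That bound never exceeds $\frac12-3\alpha$. To our knowledge the value of $\theta_\beta(\alpha)$ was not known even for $\beta=0$.

\subsection{Contributions and Organization}

Let $H$ be the binary entropy in nats. For $\theta\in(0,1)$ put
$$I_G(\theta)=\tfrac12(\theta-1-\ln\theta),\qquad I_2(\theta)=\ln2-H(\theta/2),\qquad I=\min\{I_G,I_2\}.$$
The first function is the Gaussian exponent, and the second is the exponent of the vector $(1,1)/\sqrt2$. They cross once, at $\theta_*=0.2534\ldots$, where both equal $\alpha_*=0.3130\ldots$. Our main result, Theorem \ref{main}, says the following.

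\begin{itemize}
\item Without erasures, $\PP(\|\Phi x\|_2^2\le\theta n)\le e^{-nI(\theta)}$ for all $n$, all unit $x$ and all $\theta\in(0,1)$, and the exponent is optimal. Thus the Gaussian lower tail bound holds for Bernoulli matrices precisely when $\theta\ge\theta_*$.
\item If $A<\ln2$ and $\beta$ is sufficiently small in terms of $A$, then for all $\alpha\le A$ the level $\theta_\beta(\alpha)$ is a minimum over one family of laws with a single parameter. This family describes vectors made of two equal spikes and a flat part.
\item If moreover $A<\alpha_*$, then $\theta_\beta(\alpha)=\theta_\beta^G(\alpha)$. For fixed $\alpha\in(\alpha_*,\ln2)$ and small $\beta>0$, Bernoulli matrices are strictly worse, and both the spikes and the flat part are needed.
\end{itemize}

For $\alpha\ge\ln 2$ the level is zero. Our bound on $\beta$ is not explicit, and some restriction on $\beta$ is necessary for the equality with the Gaussian level (Section 4).

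The starting point is Haagerup's use of H\"older's inequality for Khinchine's constants \cite{Haa}, together with sign change arguments in the spirit of \cite{NP}. These lead to a sharp bound for the Laplace transform. That bound yields only the convex envelope of $I$, and $I$ is not convex. To reach $I$ itself we divide the Gaussian weight unequally among the coordinates in H\"older's inequality. For erasures we also use a recent comparison theorem of Yu \cite{Yu}. His theorem already implies the limiting case $\alpha\to0$ of the equality $\theta_\beta=\theta^G_\beta$ for small $\beta$.

Section 2 contains the inequalities for Bernoulli sums. Section 3 treats erasures and proves the main results. Section 4 discusses what remains open.

\section{On Sums of Symmetric Bernoulli Random Variables}

Let $\varepsilon_i$ be independent signs and let $g$ be an independent standard Gaussian variable, with density $\varphi$ and tail $Q(t)=\PP(g>t)$. We order the entries of a unit vector so that $x_1\ge x_2\ge\dots\ge0$, and we write
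$$S_x=\sum_ix_i\varepsilon_i,\qquad\kappa(x)=\sum_ix_i^4,\qquad L_x(w)=\E e^{-wS_x^2/2},\qquad I_x(\theta)=\sup_{w>0}\Big\{-\frac{w\theta}2-\ln L_x(w)\Big\}.$$
The analogues of $L_x$ for $g$ and for $(\varepsilon_1+\varepsilon_2)/\sqrt2$ are
$$L_G(w)=(1+w)^{-1/2},\qquad L_2(w)=\tfrac12(1+e^{-w}).$$
They give the rate functions $I_G$ and $I_2$, with the suprema attained at $w=1/\theta-1$ and $w=\ln(2/\theta-1)$ respectively. In this section $c$ denotes positive absolute constants, and
$$w_0=1.93.$$
All numerical checks below are finitely many evaluations of elementary functions and of $Q$.

\subsection{Reduction to an Integral of a Power of the Cosine}

Put $F(p,w)=\E|\cos(g\sqrt{w/p})|^p$.

\begin{lem}[\textbf{H\"older's inequality with unequal weights}]\label{holder}
Let $x$ have nonzero entries and let $w_i>0$. Define
$$\frac1w=\sum_i\frac{x_i^2}{w_i},\qquad b=\frac w{1+w},\qquad b_i=\frac{w_i}{1+w_i},\qquad p_i=\frac{b_i}{b\,x_i^2}.$$
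Then $\sum_i1/p_i=1$ and
\begin{equation}\label{h1}
\frac{L_x(w)}{L_G(w)}\le\prod_i\Big(\frac{F(p_i,w_i)}{L_G(w_i)}\Big)^{1/p_i}.
\end{equation}
If in addition $1/(1+w_i)\le2\theta$ for all $i$, then
\begin{equation}\label{h2}
I_x(\theta)\ge\sum_i\frac1{p_i}\Big(-\frac{w_i\theta}2-\ln F(p_i,w_i)\Big).
\end{equation}
\end{lem}

\begin{proof}
The definitions give $\sum 1/p_i=1$ and $\sum b_i/p_i=b$. Since $e^{-wy^2/2}=\E\cos(\sqrt w\,gy)$,
$$\frac{L_x(w)}{L_G(w)}=\frac1{\sqrt{2\pi b}}\int_{\mathbb R}\prod_i\Big(\cos(x_i\xi)\,e^{-x_i^2\xi^2/(2w_i)}\Big)d\xi .$$
Apply H\"older's inequality with exponents $p_i$, and substitute $\xi'=x_i\sqrt{p_i}\,\xi=\sqrt{b_i/b}\,\xi$ in the $i$th factor. This gives \eqref{h1}. As a function of $b$,
$$-\frac{w\theta}2-\ln L_G(w)=-\frac{\theta b}{2(1-b)}-\frac12\ln(1-b)$$
is concave where $1-b\le2\theta$. Jensen's inequality and \eqref{h1} now give \eqref{h2}.
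\end{proof}

When all $w_i$ are equal, \eqref{h1} implies
\begin{equation}\label{h3}
L_x(w)\le\sum_ix_i^2F(x_i^{-2},w).
\end{equation}

\begin{lem}[\textbf{estimates of $F$}]\label{F}
\begin{enumerate}[(i)]
\item If $2\le p\le3$ and $w\ge w_0$, then $F(p,w)\le L_2(w)-c(p-2)$.
\item If $p\ge3$ and $w\le3$, or if $p\ge2$ and $w\le w_0$, then $F(p,w)\le L_G(w)-cw^2/p$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $2\le p\le4$. We use the classical expansion
$$|\cos y|^p=c_p\Big(1+2\sum_{j\ge1}r_j\cos2jy\Big),\qquad c_p=\frac{\Gamma(\frac{p+1}2)}{\sqrt\pi\,\Gamma(\frac p2+1)},\qquad r_j=\prod_{l=0}^{j-1}\frac{p-2l}{p+2l+2}.$$
We have $(\ln c_p)''=\sum_{j\ge1}(-1)^{j-1}(p+j)^{-2}\ge\frac12(p+1)^{-2}\ge(p+4)^{-2}$. So $(p+4)c_p$ is log-convex. It equals $3$ at $p=2$ and at $p=4$, whence $c_p\le3/(p+4)$. The numbers $r_3,r_4,\dots$ alternate in sign and decrease in magnitude, and $r_3\le0$. Therefore
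\begin{equation}\label{series}
F(p,w)\le\frac{3(1+U+V)}{p+4},\qquad U=\frac{2p}{p+2}e^{-2w/p},\qquad V=\frac{2p(p-2)}{(p+2)(p+4)}e^{-8w/p}.
\end{equation}
With $y=1/p$,
\begin{equation}\label{dU}
\partial_pU=4e^{-2wy}(1+w+2wy)\Big(\frac y{1+2y}\Big)^2 .
\end{equation}

(i) Let $p\le3$ and first take $w=w_0$. The right side of \eqref{dU} is log-concave in $y$. At $y=0.38$ it is less than $0.18912$, and its logarithmic derivative lies in $(0,0.009)$. Hence it is less than $0.1894$ for all $y\le\frac12$. Also $V\le0.001(p-2)$ and $(1+e^{-w_0})/6>0.1908$. Since $U=e^{-w}$ at $p=2$, we obtain
\begin{equation}\label{slope}
1+U+V-\frac{p+4}6(1+e^{-w})\le-0.0004\,(p-2)
\end{equation}
at $w=w_0$. For $w\ge w_0$ the left side increases with $z=e^{-w}$. Indeed $V$ does, and
$$\partial_zU=\frac{4e^{w(p-2)/p}}{p+2}\ge\frac{p+4}6,\qquad\text{because}\qquad\ln\frac{(p+2)(p+4)}{24}\le\frac5{12}(p-2).$$
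So \eqref{slope} holds for all $w\ge w_0$, and (i) follows from \eqref{series}.

(ii) Put $\delta_p(\xi)=|\cos(\xi/\sqrt p)|^p-e^{-\xi^2/2}\mathbf 1_{\{|\xi|\le\pi\sqrt p/2\}}$. Then
\begin{equation}\label{delta}
\E\delta_p(\sqrt w\,g)=F(p,w)-L_G(w)+2L_G(w)\,Q\Big(\frac\pi2\sqrt{\frac{p(1+w)}w}\Big).
\end{equation}
Let $W=w_0$ if $p<3$, and $W=3$ otherwise. We claim that
\begin{equation}\label{ref}
\E\delta_p(\sqrt W g)\le-0.001/p .
\end{equation}
\begin{itemize}
\item If $2\le p<3$, then by (i) the left side is at most $0.5726-0.5842\cdot0.993<-0.007$.
\item If $3\le p\le4$, then $U<0.16241$ at $p=3$, and $V\le e^{-6}/3$. By \eqref{dU} and $y^2e^{-6y}\le e^{-2}/9$, we have $\partial_pU<0.15$. So $F(p,3)\le3(1.1633+0.15(p-3))/(p+4)<0.4986$. The last term of \eqref{delta} is at most $Q(\pi)<0.0009$.
\item If $p\ge4$, use $\cos y\le e^{-y^2/2-y^4/12}$ for $|y|\le\pi/2$ on each period. With $\eta=\sqrt{3/4}\,g$ this gives
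$$2\,\E\delta_p(\sqrt3g)\le-\E\big[(1-e^{-\eta^4/(12p)})\mathbf 1_{\{|\eta|\le\pi\}}\big]+2\sum_{j\ge1}e^{-j^2\pi^2p/8}.$$
At $p=4$ the expectation is at least $\E\eta^4/48-\E\eta^8/(2\cdot48^2)-\PP(|\eta|>\pi)>0.027$, and the last term is below $0.015$. After multiplication by $p$, the former increases with $p$ and the latter decreases.
\end{itemize}
This proves \eqref{ref}. Now let $\tilde\delta(\xi)=\delta_p(\xi)+0.001p^{-1}\xi^4\mathbf 1_{\{|\xi|\le1\}}$, so that $\E\tilde\delta(\sqrt Wg)\le0$. Since $\delta_p(\xi)\le-\xi^4/(24p)$ for $|\xi|\le1$, the function $\tilde\delta$ is nonpositive for $|\xi|\le\pi\sqrt p/2$ and nonnegative elsewhere. For $w\le W$ the ratio of the densities of $\sqrt wg$ and $\sqrt Wg$ decreases in $|\xi|$. Hence $\E\tilde\delta(\sqrt wg)\le0$, and \eqref{delta} gives (ii).
\end{proof}

\subsection{Comparison with Two Equal Spikes}

\begin{lem}\label{cross}
If $w_1>0$, $\eta\ge0$ and $L_x(w_1)\le L_2(w_1)-\eta$, then $L_x(w)\le L_2(w)-\eta e^{w_1-w}$ for all $w\ge w_1$.
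\end{lem}

\begin{proof}
Let $Y$ be uniform on $\{0,2\}$ and put $d(y)=\E(y-Y)_+-\E(y-S_x^2)_+$. Then
$$L_2(w)-L_x(w)=\frac{w^2}4\int_0^\infty e^{-wy/2}d(y)\,dy.$$
On $[0,2]$ the function $d$ is concave, with $d(0)=0$. On $[2,\infty)$ it is nonpositive, by Jensen's inequality. So for some $y_0\in[0,2]$ we have $d\ge0$ before $y_0$ and $d\le0$ after it. The integral at $w$ is therefore at least $e^{-(w-w_1)y_0/2}$ times the integral at $w_1$.
\end{proof}

\begin{lem}[\textbf{one large coefficient}]\label{large}
Write $S_x=x_1\varepsilon_1+\rho Z$, where $\rho^2=1-x_1^2$ and $Z=S_z$ is an independent Bernoulli sum of variance one.
\begin{enumerate}[(i)]
\item If $x_1^2\ge\frac12$ and $w\le2$, then $L_x(w)\le\E e^{-w(\varepsilon_1+Z)^2/4}$.
\item If $x_1^2\ge\frac7{15}$, then $L_x(w_0)\le L_2(w_0)-c\var(Z^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $L_x(w)=\E k(|Z|)$, where $k(t)=e^{-w(x_1^2+\rho^2t^2)/2}\cosh y$ and $y=wx_1\rho t$.

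(i) Put $x_1=\cos\phi$, $\rho=\sin\phi$ and $\gamma=x_1^2-\rho^2\ge0$. Then
$$\partial_\phi k(t)=w\,k(t)\big(\gamma t\tanh y-x_1\rho(t^2-1)\big).$$
We show that $\E\,\partial_\phi k(|Z|)\ge0$ for $0<\phi\le\pi/4$. Note that $\ln k$ is concave in $t^2$. If $k(0)\ge k(1)$, then $(t^2-1)(k(t)-k(1))\le0$ for all $t$, and the claim follows from $\E Z^2=1$.

If $k(0)<k(1)$, it suffices for the same reason to prove
\begin{equation}\label{point}
x_1\rho(t^2-1)\big(1-k(0)/k(t)\big)\le\gamma t\tanh y,\qquad t\ge0.
\end{equation}
Now $k\ge k(0)$ on $[0,1]$, so we may assume that $t>1$ and that
$$\ell:=\ln\frac{k(t)}{k(0)}=\ln\cosh y-\frac{y^2}{2wx_1^2}>0 .$$
This forces $wx_1^2>1$. As $wx_1^2\le2$, it also forces $y<3.5$, and thus $\tanh y\ge y/4$. From $\ln\cosh y\le\max_{|r|\le1}(ry-r^2/2)$ we get $\ell\le(wx_1^2-1)/2\le w\gamma/4$. The left side of \eqref{point} is at most $ty\ell/w\le\gamma ty/4$, as required.

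(ii) Put $\lambda=w_0/2$ and $N(r)=\E\big[e^{-\lambda r(Z^2-1)}\cosh\lambda Z\big]$. For $r\ge\frac12$ the integrand decreases in $|Z|$, because $\lambda\le1$. Hence $N'(r)\ge0$ there. If $x_1^2\le\frac12$, then $L_x(w_0)\le e^{-\lambda}N(\rho^2)$. If $x_1^2\ge\frac12$, then $L_x(w_0)\le e^{-\lambda}N(\frac12)$ by (i). In both cases
$$L_x(w_0)\le e^{-\lambda}N(\tfrac8{15})=L_2(w_0)\,\E h(Z^2),\qquad h(v)=e^{-\mu(v-1)}\frac{\cosh(\lambda\sqrt v)}{\cosh\lambda},\quad\mu=\frac{8\lambda}{15}.$$
We have $h(1)=1$ and, to within $10^{-5}$,
$$h(0)=1.11325,\qquad h'(1)=-0.15448,\qquad h(5)=0.37227,\qquad h'(5)=-0.11339.$$
So the cubic that is tangent to $h$ at $1$ and at $5$,
$$P(v)=1+h'(1)(v-1)+d_1(v-1)^2+d_2(v-1)^2(v-5),$$
satisfies $d_1<-0.0006$, $d_2>0.002$ and $P(0)>1.13>h(0)$.

We claim that $h\le P$ on $[0,\infty)$. Up to a positive factor, $h(v)=e^{-\mu v}\sum_ju_j(\mu v)^j/j!$, where $u_0=1$ and $u_{j+1}/u_j=15\lambda/(16(2j+1))$. Differentiating four times replaces $u_j$ by
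$$\mu^4(u_j-4u_{j+1}+6u_{j+2}-4u_{j+3}+u_{j+4}).$$
This is positive for $j\ge2$, since then $u_{j+1}/u_j<\frac14$. For $j=1$ the bracket exceeds $0.09u_1$. Thus $h''''$ has at most one positive zero, and by Rolle's theorem $P-h$ has at most five, counted with multiplicity. The number is even, because $P-h$ is positive at $0$ and at infinity. So the double zeros at $1$ and $5$ are the only ones, which proves the claim.

Let $e_2,e_3$ be the elementary symmetric functions of the $z_i^2$. Then $\var(Z^2)=4e_2$ and $\E(Z^2-1)^3=48e_3\le16e_2$. Hence $\E(Z^2-1)^2(Z^2-5)\le0$, and $\E h(Z^2)\le1+d_1\var(Z^2)$.
\end{proof}

\subsection{Two Sharp Inequalities}

\begin{thm}[\textbf{the Laplace transform}]\label{laplace}
For every unit vector $x$ and every $w>0$,
$$\E e^{-wS_x^2/2}\le\max\Big\{\frac1{\sqrt{1+w}},\ \frac{1+e^{-w}}2\Big\}.$$
Moreover,
\begin{equation}\label{stab}
L_x(w)\le L_G(w)-cw^2\kappa(x)\qquad\text{if }w\le w_0,\text{ or if }w\le3\text{ and }x_1^2\le\tfrac13 .
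\end{equation}
\end{thm}

\begin{proof}
Let $x_1^2\le\frac12$. Then \eqref{h3} and Lemma \ref{F} give \eqref{stab}, and also the first assertion for $w\le3$. As $L_G(3)<L_2(3)$, Lemma \ref{cross} covers $w\ge3$.

Let $x_1^2>\frac12$. For $w\le w_0$, Lemma \ref{large}(i) reduces \eqref{stab} to a vector with $x_1^2=\frac12$, for which $\kappa\ge\frac14$. For $w\ge w_0$ use Lemmas \ref{large}(ii) and \ref{cross}.
\end{proof}

With $w=1/\theta-1$ we have $2(I_2-I_G)'(\theta)=w-\ln(1+2w)$, which changes sign once. Since $I_2-I_G$ vanishes at $1$ and tends to $-\infty$ at $0$, it has a single zero $\theta_*$ in $(0,1)$. We have $I=I_2$ below $\theta_*$ and $I=I_G$ above it. Put
$$t_1=\frac2{1+e^{w_0}}=0.253501\ldots,\qquad t_2=\frac1{1+w_0}=0.341\ldots.$$
Then $\frac14<\theta_*<t_1$, because $H(\frac18)>\frac38$ and $I_G(t_1)<0.31296<I_2(t_1)$.

\begin{thm}[\textbf{the rate function}]\label{rate}
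For every unit vector $x$ and every $\theta\in(0,1)$, we have $I_x(\theta)\ge I(\theta)$. Moreover, for each $\delta>0$ there is $\eta>0$ such that
\begin{equation}\label{strict}
I_x(\theta)\ge I(\theta)+\eta\qquad\text{if }\ \delta\le\theta\le1-\delta,\quad x_1\ge\delta,\quad x_2^2\le\tfrac12-\delta .
\end{equation}
\end{thm}

\begin{proof}
For $\theta\ge t_2$ both assertions follow from \eqref{stab} with $w=1/\theta-1\le w_0$. Let $\theta\le t_2$ and put
$$w'=\max\{w_0,\ln(2/\theta-1)\},\qquad w''=\min\{3,1/\theta-1\}.$$
We first check that
\begin{equation}\label{tangent}
-\frac{w'\theta}2-\ln L_2(w')\ge I(\theta),\qquad-\frac{w''\theta}2-\ln L_G(w'')\ge I(\theta).
\end{equation}
The first expression equals $I_2(\theta)$ for $\theta\le t_1$. On $[t_1,t_2]$ it has slope $-w_0/2\ge I_G'$, so it stays above $I_G$. The second equals $I_G(\theta)$ for $\theta\ge\frac14$. For $\theta\le\frac14$ it equals $\ln2-3\theta/2$, which is at least $I_2(\theta)$ because $H$ is concave and $H(\frac18)>\frac38$. Now consider three cases.

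\emph{Case 1: $x_1^2\ge\frac7{15}$.} Lemmas \ref{large}(ii) and \ref{cross} give $L_x(w')\le L_2(w')$, and \eqref{tangent} applies. Suppose that $L_x(w_0)\to L_2(w_0)$ along a sequence of such vectors. Then $\var(Z^2)=2(1-\kappa(z))\to0$, so $x_1^2+x_2^2\to1$. Hence $L_x(w_0)=e^{-w_0/2}\cosh(w_0x_1x_2)+o(1)$, which forces $x_2^2\to\frac12$. Together with Lemma \ref{cross}, this gives \eqref{strict}.

\emph{Case 2: $x_1^2<\frac7{15}$ and $\theta\le0.174$.} We have $L_G(2.35)<0.547<L_2(2.35)$. So \eqref{h3} and Lemma \ref{F} give $L_x(2.35)\le L_2(2.35)-c$. Since $w'\ge2.35$, Lemma \ref{cross} and \eqref{tangent} give both assertions.

\emph{Case 3: $x_1^2<\frac7{15}$ and $0.174\le\theta\le t_2$.} Here $w_0\le w'\le w''\le3$ and $1/(1+w_0)\le2\theta$. Discard the zero entries of $x$, and apply Lemma \ref{holder} with $w_i=w'$ if $x_i^2>\frac13$ and $w_i=w''$ otherwise.

If $x_i^2\le\frac13$, then $b_i\ge b$, so $p_i\ge3$. If $x_i^2>\frac13$, then $b_i\le b$, so $p_i\le3$. In that case also
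$$p_i=\frac1{x_i^2}\sum_jx_j^2\frac{b_i}{b_j}\ge1+\frac87\cdot\frac{w_0}{1+w_0}\cdot\frac43>2.003 .$$
By Lemma \ref{F} and \eqref{tangent}, each bracket in \eqref{h2} is at least $I(\theta)+c/p_i$. Since $1/p_1\ge\frac78x_1^2$, we conclude that $I_x(\theta)\ge I(\theta)+cx_1^4$.
\end{proof}

\section{Bernoulli Random Matrices under Adversarial Erasure of a Small Portion of Rows}

We use the following notation.
\begin{itemize}
\item For $\sigma\in[0,1]$, put $X_\sigma=\sqrt{(1-\sigma^2)/2}\,(\varepsilon_1+\varepsilon_2)+\sigma g$. This is the limit in law of $S_x$ when $x$ consists of two equal spikes and a flat part of norm $\sigma$.
\item For a random variable $X$ with $\E X^2=1$, put $M_X(w,\tau)=\E\exp(-\frac w2\min\{X^2,\tau\})$ and
\begin{equation}\label{Theta}
\Theta_X(\beta,\alpha)=\sup_{w,\tau>0}\Big\{-\frac2w\big(\alpha+\ln M_X(w,\tau)\big)-\beta\tau\Big\}.
\end{equation}
We write $M_x$ and $\Theta_x$ when $X=S_x$.
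\item For a law $\nu$ on $\mathbb R$, put $\mathcal T_\beta(\nu)=\sup_{\tau>0}\{\int\min\{y^2,\tau\}\,d\nu-\beta\tau\}$. This is the integral of $y^2$ after a mass $\beta$ of its largest values has been removed.
\end{itemize}

\subsection{Auxiliary Results}

The first lemma is a standard application of large deviation theory \cite{DZ}. We write $D(\nu\|X)$ for the relative entropy of $\nu$ with respect to the law of $X$.

\begin{lem}\label{ld}
Let $y_1,\dots,y_n$ be independent copies of $X$ and put $E_n=\min_{|T^c|\le\beta n}\frac1n\sum_{j\in T}y_j^2$. Then
\begin{equation}\label{primal}
\Theta_X(\beta,\alpha)=\min\{\mathcal T_\beta(\nu):D(\nu\|X)\le\alpha\},
\end{equation}
and $\PP(E_n<\Theta_X(\beta,\alpha))\le e^{-\alpha n}$ for all $n$. If $\theta>\Theta_X(\beta,\alpha)$, then there is $\alpha'<\alpha$ with $\PP(E_n<\theta)\ge e^{-\alpha'n}$ for all large $n$. Consequently
$$\theta_\beta(\alpha)=\inf_{m,\,x}\Theta_x(\beta,\alpha),\qquad\theta^G_\beta(\alpha)=\Theta_g(\beta,\alpha).$$
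\end{lem}

\begin{proof}
The entropy ball is convex and weakly compact. The expression defining $\mathcal T_\beta$ is affine and continuous in $\nu$, and concave in $\tau$. By the minimax theorem we may minimize over $\nu$ first. Lagrange duality and the Gibbs variational principle then give \eqref{primal}.

For every $\tau$ we have $E_n\ge\frac1n\sum_j\min\{y_j^2,\tau\}-\beta\tau$, so the upper bound on the probability is Chernoff's bound. For the lower bound, mix a minimizer in \eqref{primal} with a small multiple of the law of $X$. This gives $\nu$ with $\mathcal T_\beta(\nu)<\theta$ and $D(\nu\|X)<\alpha$. For samples from $\nu$ we have $E_n\to\mathcal T_\beta(\nu)$ almost surely. A change of measure yields $\PP(E_n<\theta)\ge e^{-n(D(\nu\|X)+o(1))}$.
\end{proof}

For $\beta=0$ the definitions give $\Theta_g(0,\alpha)=I_G^{-1}(\alpha)$, and $\Theta_{X_0}(0,\alpha)=I_2^{-1}(\alpha)$ if $\alpha<\ln2$. They also show that
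\begin{equation}\label{dual}
I_x(\theta)>\alpha\quad\Longrightarrow\quad\Theta_x(0,\alpha)>\theta .
\end{equation}

\begin{lem}\label{cont}
\begin{enumerate}[(i)]
\item If $X=S_x$ or $X=X_\sigma$, and $0<\beta\le\frac12$, then
$$0\le\Theta_X(0,\alpha)-\Theta_X(\beta,\alpha)\le\beta\big(4+2\ln(1/\beta)\big).$$
\item $\Theta_{X_\sigma}(\beta,\alpha)$ is continuous in $\sigma$, and it is at least $\theta_\beta(\alpha)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $L(w)=\E e^{-wX^2/2}$, so that $M_X(w,\tau)\ge L(w)\ge e^{-w/2}$.

(i) Since $\PP(X^2>r)\le2e^{-r/2}$, for $\tau\ge1$ we have
$$M_X(w,\tau)\le L(w)+\tfrac w2e^{-w\tau/2}\,\E(X^2-\tau)_+\le L(w)\big(1+2we^{-\tau/2}\big).$$
Take $\tau=2\ln(1/\beta)$ in \eqref{Theta}.

(ii) It suffices to show that $\Theta_X\to\Theta_{X_\sigma}$ when $X\to X_\sigma$ in law with $\E X^2=1$. These quantities are nonnegative by \eqref{primal}. For $w\le2\alpha$ the expression in \eqref{Theta} is nonpositive. For $w\ge W$ it is at most $-\frac2W\ln L(W)$. The limit of this bound is arbitrarily small for large $W$, since $0$ lies in the support of $X_\sigma$. For $2\alpha\le w\le W$ the integrands are uniformly bounded and Lipschitz, so the convergence is uniform in $w$ and $\tau$.
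\end{proof}

Put $\psi(t)=\E(g-t)_+$ and $\Delta_x(t)=\psi(t)-\E(S_x-t)_+$. Yu \cite[Theorem 4]{Yu} proved that $\Delta_x(t)>0$ for all unit $x$ and all $t\ge T_0$, where $T_0\ge1$ is an absolute constant. We use the quantitative form established in the two cases of his proof \cite[Section II-C]{Yu}:
\begin{equation}\label{yu}
\frac{\E(S_x-t)_+}{\psi(t)}\le\max\Big\{\frac12,\ e^{-d}\Big(1+\frac d2\Big)\Big\},\qquad d=\frac{t^2}2-\sum_i\ln\cosh(tx_i),\quad t\ge T_0 .
\end{equation}

\begin{lem}\label{stop}
For $t\ge T_0$ and an absolute constant $C$, we have $\frac1{100}\kappa(x)\psi(t)\le\Delta_x(t)\le C\kappa(x)e^{-t^2/3}$.
\end{lem}

\begin{proof}
The lower bound follows from \eqref{yu}, since $d\ge\sum_i(x_i^2/2-\ln\cosh x_i)\ge\kappa(x)/48$.

For the upper bound we use Stein's method with the zero bias coupling \cite{GR}. Let $R(u)=\int_0^\infty e^{uy-y^2/2}dy$. The equation $f'(u)-uf(u)=(u-t)_+-\psi(t)$ has the $C^1$ solution
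$$f(u)=-\psi(t)R(u)\quad(u\le t),\qquad f(u)=-1+(t+\psi(t))R(-u)\quad(u>t).$$
The function $h(u)=f'(u)-(u-t)_+$ is $C^1$, and $h''=f'''$ away from $t$. Since $R'''(u)\le C(1+u_+^3)e^{u_+^2/2}$ for all $u$, and $R'''(-u)\le6u^{-4}$ for $u>0$,
$$|h''(u)|\le B(u):=Ct^3e^{-t^2/2}(1+e^{tu/2})+C\mathbf 1_{\{u>t\}}.$$
Let $Y_i=S_x-x_i\varepsilon_i$, and let $U$ be independent and uniform on $[-1,1]$. Then
$$\Delta_x(t)=\E\big[S_xf(S_x)-f'(S_x)\big]=\sum_ix_i^2\,\E\big[f'(Y_i+x_iU)-f'(Y_i+x_i\varepsilon_i)\big].$$
The convex part $(u-t)_+$ of $f'$ contributes at most $0$. By Taylor's formula, $h$ contributes at most $\sum_ix_i^4\,\E B(Y_i+1)$. Finally $\E B(Y_i+1)\le Ce^{-t^2/3}$, because $\E e^{rY_i}\le e^{r^2/2}$ for all $r$.
\end{proof}

We apply this as follows. For $\tau=a^2$, write the integrand of $M_X(w,\tau)$ as
\begin{equation}\label{split}
\Psi(y)=e^{-wy^2/2}+K(y)+K(-y),\qquad K(y)=\big(e^{-wa^2/2}-e^{-wy^2/2}\big)\mathbf 1_{\{y>a\}}.
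\end{equation}
Then $K(y)=wae^{-wa^2/2}(y-a)_++\int_a^\infty K''(r)(y-r)_+\,dr$, where $K''(r)\ge-w^2r^2e^{-wr^2/2}$. Hence for every unit vector $z$, and all $u$ and $\sigma>0$ with $(a-u)/\sigma\ge T_0$,
\begin{equation}\label{kink}
\begin{aligned}
\E K(u+\sigma S_z)-\E K(u+\sigma g)\le{}&-\sigma wae^{-wa^2/2}\Delta_z\Big(\frac{a-u}\sigma\Big)\\
&+\sigma\int_a^\infty w^2r^2e^{-wr^2/2}\Delta_z\Big(\frac{r-u}\sigma\Big)dr .
\end{aligned}
\end{equation}

\begin{lem}[\textbf{comparison with the Gaussian law}]\label{flat}
There is an absolute constant $\tau_0$ such that $M_x(w,\tau)\le M_g(w,\tau)$ for all $\tau\ge\tau_0$, provided that $w\le w_0$, or that $w\le3$ and $x_1^2\le\frac13$.
\end{lem}

\begin{proof}
Use \eqref{stab}, Lemma \ref{stop}, and \eqref{kink} with $u=0$ and $\sigma=1$. For $a\ge T_0$ they give
$$M_x(w,a^2)-M_g(w,a^2)\le w^2\kappa(x)\Big(-c+2C\int_a^\infty r^2e^{-r^2/3}dr\Big),$$
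which is negative for large $a$.
\end{proof}

If $X$ has a density, then the derivative in $\tau$ of the expression in \eqref{Theta} is
\begin{equation}\label{dtau}
\frac{e^{-w\tau/2}\,\PP(X^2>\tau)}{M_X(w,\tau)}-\beta .
\end{equation}

\begin{lem}[\textbf{vectors close to two spikes}]\label{spikes}
Consider a sequence of triples $(\beta,\alpha,x)$ along which $0<\beta\to0$, $\alpha\to\bar\alpha\in[\alpha_*,\ln2)$ and $x_2^2\to\frac12$. Put $\sigma^2=1-x_1^2-x_2^2$. Then eventually
$$\Theta_x(\beta,\alpha)\ge\min\{\Theta_{X_0}(\beta,\alpha),\ \Theta_{X_\sigma}(\beta,\alpha)\}.$$
\end{lem}

\begin{proof}
Suppose that this fails along a subsequence, and pass to it. Constants may depend on $\bar\alpha$. If $\sigma=0$, then $S_x^2=1\pm2x_1x_2$. As $\Psi$ is convex in $y^2$, this gives $M_x\le M_{X_0}$. So we have $\sigma>0$. Write
$$S_x=x_1\varepsilon_1+x_2\varepsilon_2+\sigma S_z,\qquad v=x_1-x_2,\qquad u'=x_1+x_2,\qquad u^2=u'^2+v^2=2(1-\sigma^2).$$

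\emph{Step 1: the flat part is small.} For bounded $w$, Taylor's formula gives
$$L_x(w)=L_2(w)-\frac w4\Big[(1-e^{-w})v^2+\big(1-(1+2w)e^{-w}\big)\sigma^2\Big]+O\big((v^2+\sigma^2)^2\big).$$
Take $w=\ln(2/I_2^{-1}(\alpha)-1)$. Its limit is at least $w_0$, so both coefficients in the bracket are positive. Hence $\Theta_x(0,\alpha)\ge I_2^{-1}(\alpha)+c\sigma^2$. On the other hand $\Theta_x(\beta,\alpha)<\Theta_{X_0}(\beta,\alpha)\le I_2^{-1}(\alpha)$. By Lemma \ref{cont}(i),
\begin{equation}\label{sigma}
\sigma^2=O\big(\beta\ln(1/\beta)\big),\qquad\Theta_{X_\sigma}(\beta,\alpha)>\Theta_x(\beta,\alpha)\to I_2^{-1}(\bar\alpha)>0 .
\end{equation}

\emph{Step 2: the relevant $w$ and $\tau$.} For $X=X_\sigma$ the expression in \eqref{Theta} is at most $1-2\alpha/w$, and also at most $\sigma^2+(2\ln2)/w$. So we may confine $w$ to a fixed compact subinterval of $(0,\infty)$. All estimates below are uniform on it.

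Given $w$, choose a maximizing $\tau=a^2$, at which \eqref{dtau} vanishes, and put $t=(a-u)/\sigma$. We have $\frac12Q(t)\le\PP(|X_\sigma|>a)\le2Q(t)$. Thus $\beta\le CQ(t)$, and \eqref{sigma} gives $a\le\sqrt2+o(1)$. In turn $Q(t)\le C\beta$. It follows that
\begin{equation}\label{tt}
t\to\infty,\qquad a\to\sqrt2,\qquad\psi(t)=\beta^{1+o(1)},\qquad e^{-t^2/3}=\beta^{2/3+o(1)} .
\end{equation}

\emph{Step 3: the comparison.} With $\Psi$ as in \eqref{split},
$$2M_x=\E\Psi(u'+\sigma S_z)+\E\Psi(v+\sigma S_z),\qquad2M_{X_\sigma}=\E\Psi(u+\sigma g)+\E\Psi(\sigma g).$$
We pass from the first expression to the second in three moves. Since $|\Psi'(y)|\le w|y|e^{-wy^2/2}$ and $u-u'=v^2/(u+u')$,
$$\E\Psi(u'+\sigma S_z)-\E\Psi(u+\sigma S_z)\le\big(\tfrac w2e^{-w}+o(1)\big)v^2 .$$

Next replace $S_z$ by $g$. By Lindeberg's replacement argument, the smooth term of \eqref{split} changes by $O(\sigma^4\kappa(z))$. To the other terms apply \eqref{kink} at the four centers $\pm u,\pm v$, all of which are at most $u$. Lemma \ref{stop} gives
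$$\sum_{r\in\{u,v\}}\big(\E\Psi(r+\sigma S_z)-\E\Psi(r+\sigma g)\big)\le\sigma\kappa(z)\big(-c\psi(t)+C\sigma e^{-t^2/3}+C\sigma^3\big).$$
By \eqref{sigma} and \eqref{tt} this is eventually negative.

Finally, the function $r\mapsto\E\Psi(r+\sigma g)$ is even. Its second derivative on $[0,v]$ is $-w+o(1)$, because $\Psi$ is bounded and equals $e^{-wy^2/2}$ on $[-1,1]$. So
$$\E\Psi(v+\sigma g)-\E\Psi(\sigma g)=\big(-\tfrac w2+o(1)\big)v^2 .$$
The three estimates add up to $M_x(w,a^2)\le M_{X_\sigma}(w,a^2)$. Hence $\Theta_x(\beta,\alpha)\ge\Theta_{X_\sigma}(\beta,\alpha)$, a contradiction.
\end{proof}

\subsection{Main Results}

\begin{thm}[\textbf{the optimal level of Bernoulli random matrices}]\label{main}
\begin{enumerate}[(i)]
\item For all $m,n$, all $x\in\mathbb S^{m-1}$ and all $\theta\in(0,1)$,
$$\PP(\|\Phi x\|_2^2\le\theta n)\le\exp\big(-n\min\{I_G(\theta),I_2(\theta)\}\big).$$
The exponent is optimal, and $\theta_0(\alpha)=I^{-1}(\alpha)$ for $0<\alpha<\ln2$.
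\item For every $A\in(0,\ln2)$ there is $\beta_0>0$ such that
$$\theta_\beta(\alpha)=\min_{0\le\sigma\le1}\Theta_{X_\sigma}(\beta,\alpha)\qquad\text{for all }0\le\beta\le\beta_0,\ 0<\alpha\le A .$$
\item If $A<\alpha_*$, then $\beta_0$ can be chosen so that $\theta_\beta(\alpha)=\theta_\beta^G(\alpha)$ throughout this range.
\item If $\alpha_*<\alpha<\ln2$ and $\beta>0$ is sufficiently small in terms of $\alpha$, then $\theta_\beta(\alpha)<\theta_\beta^G(\alpha)$, and every minimizer in (ii) satisfies $0<\sigma<1$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The inequality is Chernoff's bound combined with Theorem \ref{rate}. By \eqref{dual} we have $\theta_0(\alpha)\ge I^{-1}(\alpha)$. Lemma \ref{cont}(ii) with $\sigma=0$ and $\sigma=1$ gives the reverse inequality, and with it the optimality of the exponent.

(ii) and (iii). By Lemmas \ref{ld} and \ref{cont}(ii), we only have to bound $\Theta_x$ from below. The case $\beta=0$ is (i). If (ii) fails, there is a sequence of triples with $0<\beta\to0$, $\alpha\to\bar\alpha\in[0,A]$ and $\Theta_x(\beta,\alpha)<\min_\sigma\Theta_{X_\sigma}(\beta,\alpha)$. If (iii) fails, there is such a sequence with $\Theta_x(\beta,\alpha)<\Theta_g(\beta,\alpha)$ and $A<\alpha_*$. In either case
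\begin{equation}\label{contra}
\Theta_x(\beta,\alpha)<\min\{\Theta_g(\beta,\alpha),\ I^{-1}(\alpha)\}.
\end{equation}
Let $\bar\theta=I^{-1}(\bar\alpha)$, with $\bar\theta=1$ if $\bar\alpha=0$. We claim that, along a subsequence, $\bar\theta\ge\theta_*$ and Lemma \ref{flat} applies for all $w\le W$, for some $W\in\{w_0,3\}$ with $W>1/\bar\theta-1$.

If $\bar\theta>t_2$, take $W=w_0$. Otherwise put $\theta=\Theta_x(0,\alpha)$. By (i), \eqref{contra} and Lemma \ref{cont}(i), we have $\theta\to\bar\theta$. Also $I_x(\theta)\le\alpha$ by \eqref{dual}. In view of \eqref{strict}, along a subsequence either $x_2^2\to\frac12$ or $x_1\to0$.
\begin{itemize}
\item If $x_2^2\to\frac12$, then $L_x\to L_2$. Hence $I_2(\bar\theta)\le\bar\alpha=I(\bar\theta)$, so $\bar\alpha\ge\alpha_*$. This is impossible in (iii), and in (ii) it contradicts Lemma \ref{spikes}.
\item If $x_1\to0$, then $L_x\to L_G$. Hence $I_G(\bar\theta)\le I(\bar\theta)$, so $\bar\theta\ge\theta_*>\frac14$. Take $W=3$.
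\end{itemize}
This proves the claim.

By Lemma \ref{cont}(i), $\Theta_g(\beta,\alpha)\to\bar\theta$. For $X=g$ the expression in \eqref{Theta} is at most $(\ln(1+w)-2\alpha)/w$. At $\alpha=\bar\alpha$ this function decreases strictly from the value $\bar\theta$ on $w>1/\bar\theta-1$. So eventually only $w\le W$ matters in the supremum. For such $w$, \eqref{dtau} is positive on $\tau\le\tau_0$ once $\beta<e^{-3\tau_0/2}\PP(g^2>\tau_0)$. So only $\tau\ge\tau_0$ matters. Lemma \ref{flat} now gives $\Theta_x(\beta,\alpha)\ge\Theta_g(\beta,\alpha)$, contrary to \eqref{contra}.

(iv) Put $\mu=I_2^{-1}(\alpha)/2$ and let $0<\beta<\mu$. By \eqref{primal}, $\Theta_{X_0}(\beta,\alpha)=2(\mu-\beta)$. Since $2\mu<I_G^{-1}(\alpha)$, Lemma \ref{cont}(i) shows that this is less than $\theta^G_\beta(\alpha)$ for small $\beta$. So $\sigma=1$ is not a minimizer.

To exclude $\sigma=0$, change the probability of the event $\varepsilon_1=\varepsilon_2$ to $\mu$, which costs relative entropy $\alpha$. Remove the event $\{\varepsilon_1=\varepsilon_2,\ \varepsilon_1g>q\}$, where $\mu Q(q)=\beta$. With $u^2=2(1-\sigma^2)$, formula \eqref{primal} gives
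$$\Theta_{X_\sigma}(\beta,\alpha)\le(\mu-\beta)u^2+\sigma^2-2\mu u\sigma\varphi(q),$$
which is less than $2(\mu-\beta)$ for small $\sigma>0$.
\end{proof}

Let $\omega(\alpha)>1$ solve $\frac12(\omega-1-\ln\omega)=\alpha$. The next theorem turns the values found in Theorem \ref{main} into uniform statements, by the usual arguments of \cite{BDDW,HX,Lu}.

\begin{thm}[\textbf{robust JL lemma and SRIP}]\label{jl}
Let $\alpha>0$, $\beta\in[0,1)$, $\theta=\theta_\beta(\alpha)$ and $\omega=\omega(\alpha)$.
\begin{enumerate}[(i)]
\item For any $N$ unit vectors, with probability at least $1-2Ne^{-\alpha n}$, each of them satisfies $\theta\le\frac1n\|\Phi_Tx\|_2^2\le\omega$ for all $T$ with $|T^c|\le\beta n$.
\item For every $\theta'>\theta$ there are $\alpha''\in(0,\alpha)$ and sets of $\lceil e^{\alpha''n}\rceil$ unit vectors, in sufficiently large dimension, for which the lower bound $\theta'$ fails with probability tending to one as $n\to\infty$.
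\item Let $s\le m$ and $\epsilon\in(0,1)$. With probability at least $1-2(\frac{3em}{\epsilon s})^se^{-\alpha n}$, the matrix $n^{-1/2}\Phi$ has the SRIP of order $s$ and level
$$\Big[\Big(\sqrt\theta-\frac{\epsilon\sqrt\omega}{1-\epsilon}\Big)_+^2,\ \frac\omega{(1-\epsilon)^2},\ \beta\Big].$$
\end{enumerate}
\end{thm}

\begin{proof}
(i) By \cite{Ach}, $\E e^{rS_x^2}\le(1-2r)^{-1/2}$ for $0\le r<\frac12$. So $\PP(\|\Phi x\|_2^2>\omega n)\le e^{-\alpha n}$, and we take a union bound.

(ii) Choose $x$ with $\Theta_x(\beta,\alpha)<\theta'$, let $\alpha'\ge0$ be given by Lemma \ref{ld}, and let $\alpha'<\alpha''<\alpha$. Take copies of $x$ with disjoint supports. They fail independently, each with probability at least $e^{-\alpha'n}$ for large $n$.

(iii) Apply (i) to the union of $\epsilon$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. It can be chosen with at most $(\frac{3em}{\epsilon s})^s$ points. On each such subspace the norm of $n^{-1/2}\Phi$ is then at most $\sqrt\omega/(1-\epsilon)$. The lower bound follows from the triangle inequality.
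\end{proof}

\section{Summary and Discussion}

We have found the exact relation between the lower level and the failure exponent of a Bernoulli matrix, without erasures and with a sufficiently small portion of adversarial erasures. In this regime Bernoulli and Gaussian matrices agree exactly for exponents below $\alpha_*$, and they differ for exponents between $\alpha_*$ and $\ln2$. The optimality concerns single vectors and finite sets of vectors. We do not claim that the net argument in Theorem \ref{jl}(iii) is sharp.

The main limitation is that $\beta_0$ is not explicit. In particular, we have not proved the exact formula on the whole range of erasure ratios considered in \cite{Lu}. For all $0<\beta\le\frac12$ and $0<\alpha<\ln2$, Theorem \ref{main}(i) and Lemma \ref{cont}(i) give the explicit estimate
$$I^{-1}(\alpha)-\beta\big(4+2\ln(1/\beta)\big)\le\theta_\beta(\alpha)\le I^{-1}(\alpha).$$

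Theorem \ref{main}(iii) cannot hold for all $\beta<\frac12$. By \eqref{primal}, the vector $(1,1,1)/\sqrt3$ shows that $\theta_{1/4}(\alpha)\le\frac14$, whereas $\theta^G_{1/4}(\alpha)\to0.276\ldots$ as $\alpha\to0$. It would be interesting to find the whole region of pairs $(\beta,\alpha)$ on which the two levels agree. A formal Edgeworth expansion suggests that, as $\alpha\to0$, this region ends at $\beta=\PP(g^2>2)=0.157\ldots$. We leave this as a conjecture.

\end{document}
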